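# On spurious regressions that survive feasible GLS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper regresses a random walk on a linear trend and an independent regressor, so that the AR(1) error model of feasible GLS is exactly right. We ask how many Cochrane–Orcutt iterations, started from OLS, are needed to remove the spurious relationship. Under conditions on the roughness and the end values of the regressor, the iteration follows an explicit quartic polynomial. For an I($d$) regressor with $0<d<3/2$, the two-step *t*-statistic diverges if and only if $1/3<d<5/6$. Further iterations shrink this interval towards $d=1/2$. For a trend stationary regressor with level shifts, the *t*-statistic diverges after every fixed number of iterations. If the shifts are below an explicit threshold, $\log_4\log T+O(1)$ iterations are necessary and sufficient for correct asymptotic size. Above the threshold, no number is sufficient.

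## I. Introduction

Since Granger and Newbold (1974) and Phillips (1986), it has been understood that OLS can find significant relationships between independent persistent series. Tsay and Chung (2000) extend this finding to long memory processes. A classical remedy is feasible generalized least squares (FGLS) in the form of Cochrane and Orcutt (1949). Phillips and Hodgson (1994) and Choi et al. (2008) show that, with I(1) errors and I(1) regressors, FGLS behaves asymptotically like the regression in differences. McCallum (2010) recommends such corrections on the basis of simulations. Wu, You and Zou (2016), hereafter WYZ, derive a standard normal limit for the FGLS *t*-statistic when a random walk is regressed on a trend and a trend stationary AR(1) process. They advise the same regression when the regressor has structural breaks.

Several limitations are known. Sollis (2011) and Martínez-Rivera and Ventosa-Santaulària (2012) point out that the success of the correction depends on the data-generating process (DGP). Ventosa-Santaulària et al. (2016) reach a similar conclusion for related corrections, and Wang and Hafner (2018) replace the AR(1) filter by a longer autoregression. Even for AR(1) errors, Preinerstorfer and Pötscher (2016) establish finite sample failures of size or power. Dufour et al. (1980) give numerical examples in which the Cochrane–Orcutt criterion has several minima.

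We study a different source of failure. In the I(1)-TS regression of WYZ, the error model is correct and the regressor is independent of the errors. However, the first OLS step is inconsistent. The residual $y_t-\hat\gamma x_t$ inherits the short-run noise of $x_t$, multiplied by a large coefficient. This pulls the estimated autoregressive root below one, and the filter then leaves part of the stochastic trend in the data. Does iteration undo the damage, and how quickly? To our knowledge, this question has not been studied.

We give the exact order of the *t*-statistic after any fixed number of iterations. It shows that two-step FGLS can work for I(0) and I(1) regressors and yet fail between them. For level shifts, we obtain the asymptotic size as a function of the number of iterations, including the probability that the iteration never escapes from the spurious relationship. Iteration counts of order $\log\log T$ are familiar for Newton-type improvements of consistent estimators (Robinson, 1988). Here the starting estimator diverges, and the count is also a lower bound.

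Section II describes the DGPs and the procedure. Section III states the results, Section IV gives an example, and Section V concludes. Appendix A contains the proofs, and Appendix B derives the sample moments that they use.

## II. DGPs and specifications

Observations are indexed by $t=0,\dots,T$. Throughout,

$$y_t=\beta_y+y_{t-1}+\varepsilon_t,$$

where the $\varepsilon_t$ are iid$(0,\sigma^2)$ with a continuous distribution. The regressors are independent of $y$. TABLE 1 lists the cases that we treat in detail. Case 2 is the level-shift version of Case 3B of WYZ, with no break in $y_t$.

TABLE 1
*The DGPs for the regressors*

| Case | Series | DGP |
|---|---|---|
| 1 | I($d$) | $x_t=\mu_x+\beta_xt+\sum_{j=0}^t\pi_j\eta_{t-j}$, with $\pi_j=\frac{\Gamma(j+d)}{\Gamma(d)\Gamma(j+1)}$ and $0<d<3/2$ |
| 2 | TS+br | $x_t=\mu_x+\beta_xt+g(t/T)+u_t$, with $u_t=\phi u_{t-1}+\eta_t$ stationary and $-1<\phi<1$ |
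| 3 | Several TS+br | $x_{jt}=g_j(t/T)+u_{jt}$ for $j=1,\dots,n$, with $u_{jt}$ iid $N(0,1)$ |

Notes: The $\eta_t$ are iid$(0,1)$ with finite fourth moment. The functions $g$ and $g_j$ are fixed step functions with finitely many jumps in $(0,1)$, and at least one.

The specification is $y_t=\alpha+\beta t+\gamma x_t+\text{error}$, with AR(1) errors. Put $\hat\rho_0=0$. Step $k\ge0$ of the Cochrane–Orcutt procedure is as follows.

1. For $t=1,\dots,T$, regress $y_t-\hat\rho_ky_{t-1}$ on $1-\hat\rho_k$, $t-\hat\rho_k(t-1)$ and $x_t-\hat\rho_kx_{t-1}$. Let $\tau_k$ be the usual *t*-statistic for $\gamma=0$.
2. Form $\hat u_t=y_t-\hat\alpha-\hat\beta t-\hat\gamma x_t$, and set $\hat\rho_{k+1}=\sum_{t=1}^T\hat u_t\hat u_{t-1}/\sum_{t=1}^T\hat u_{t-1}^2$.

Thus $k=0$ is OLS, and $k=1$ is the two-step FGLS described by WYZ. If $\hat\rho_k=1$ exactly, we retain the regressors $1,t$ and set $\hat\rho_{k+1}=1$.

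For a series $z$, write $z_-=(z_0,\dots,z_{T-1})'$ and $\Delta z=(z_1-z_0,\dots,z_T-z_{T-1})'$. Let $P$ project $\mathbb R^T$ on the constant and the trend, and let $M=I-P$. Let $\tilde z$ be the series $z$ minus the line fitted to $z_-$, so that $\tilde z_-=Mz_-$. Define

$$R=\cos(Mx_-,My_-),\qquad Z=\sqrt T\cos(M\Delta x,M\Delta y),$$

$$\theta=\frac{\|M\Delta x\|^2}{2\|Mx_-\|^2},\qquad \nu=\frac{\|M\Delta y\|^2}{\|My_-\|^2},$$

where $\cos(a,b)=\langle a,b\rangle/(\|a\|\|b\|)$. Here $R$ is the spurious correlation, and $2\theta$ is essentially the Durbin–Watson ratio of the regressor. We write $r=R^2$. The relation $A\asymp_pB$ means that $A/B$ and $B/A$ are both $O_p(1)$.

*Assumption 1.*

(a) $|\tilde x_0|+|\tilde x_T|=O_p(T^{-1/2}\|Mx_-\|)$.

(b) $T^2\theta\to_p\infty$, and $\Pr(\theta\le\bar\theta)\to1$ for some $\bar\theta<2$.

(c) $\max_t|(M\Delta x)_t|/\|M\Delta x\|\to_p0$.

Appendix B verifies Assumption 1 in Cases 1 and 2.

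## III. Persistence of the spurious regression: asymptotic evidence

**The general case**

Define

$$p(w)=1+2\theta w(w-1),\qquad F(w)=\frac1\theta\left(\frac{p(w)^2}{r}-2p(w)+1\right),\tag{1}$$

and let $w_0=1$ and $w_{k+1}=F(w_k)$. Put $m_k=(2\cdot4^k+1)/3$, so that $m_1,m_2,m_3,\ldots=3,11,43,\dots$.

*Proposition 1.* Suppose Assumption 1 holds. Fix $k\ge1$ and write $m=m_k$. Then $Z\Rightarrow N(0,1)$, $1-\hat\rho_k=1/w_k+O_p(1/T)$, and

$$\tau_k=\frac{w_k\sqrt\nu\,Z+(1+o_p(1))\sqrt T\,R\big/\sqrt{p(w_k)-r}}{\sqrt{1+\nu w_k^2}}+o_p(1).\tag{2}$$

Moreover, $1/w_k\asymp_p\theta^{(m+1)/4}|R|^{m-1}$, and the second term of the fraction in (2) has exact order

$$B_k=\min\left\{T\theta^{m/2}|R|^{2m-1},\ T^{1/2}\theta^{(m-1)/4}|R|^m\right\}.$$

Hence $|\tau_k|\to_p\infty$ if and only if $B_k\to_p\infty$.

*Proof.* See Appendix A.

Equation (2) mixes a standard normal variable with a spurious term. Since $\nu\asymp_p1/T$, the normal variable receives full weight only when $w_k$ is large relative to $\sqrt T$.

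For a trend stationary AR(1) regressor without breaks, $\theta\asymp_p1$ and $R=O_p(T^{-1/2})$. Then (2) reduces to $\tau_k=Z+o_p(1)$, in agreement with Proposition 4 of WYZ.

**Regression on a fractionally integrated process (I(1)-I($d$))**

*Proposition 2.* Suppose $x_t$ is generated by Case 1.

(i) Fix $k\ge1$ and write $m=m_k$. Then

$$\begin{cases}
\tau_k\Rightarrow N(0,1)&\text{if } d<\frac12-\frac1{2m-2}\ \text{ or }\ d>\frac12+\frac1m,\\[2pt]
\tau_k\to_p0&\text{if }\frac12-\frac1{2m-2}<d<\frac12-\frac1{2m},\\[2pt]
|\tau_k|\to_p\infty&\text{if }\frac12-\frac1{2m}<d<\frac12+\frac1m.
\end{cases}$$

At the three boundary values, $\tau_k=O_p(1)$.

(ii) Let $d=1/2$, and let $k=k_T\ge1$ depend on $T$. If $\limsup4^k\log\log T/\log T<1$, then $|\tau_k|\to_p\infty$. If $\liminf4^k\log\log T/\log T>1$, then $\tau_k\Rightarrow N(0,1)$.

*Proof.* See Appendix A.

TABLE 2
*Values of $d$ for which FGLS fails*

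| Iterations | $\tau_k\to_p0$ | $\tau_k$ diverges |
|---|---|---|
| 1 (two-step FGLS) | $(1/4,\ 1/3)$ | $(1/3,\ 5/6)$ |
| 2 | $(9/20,\ 5/11)$ | $(5/11,\ 13/22)$ |
| 3 | $(41/84,\ 21/43)$ | $(21/43,\ 45/86)$ |

The failure is not monotone in the persistence of the regressor. For small $d$, the spurious correlation $R$ is too weak to contaminate the residuals. For large $d$, the regressor has too little short-run noise to do so. Near $d=1/2$, both ingredients are present.

**Regression on processes with level shifts (I(1)-TS+br)**

*Case 2 (one regressor)*

Let $W$ be a standard Wiener process. Let $\tilde g$ and $\tilde W$ be the residuals of $g$ and $W$ after projection on $1$ and $s$ in $L^2[0,1]$. Define

$$\kappa=\frac{\int\tilde g^2}{\operatorname{var}(u_t)},\qquad\theta_0=\frac{1-\phi}{1+\kappa},\qquad R_\infty=\sqrt{\frac{\kappa}{1+\kappa}}\ \frac{\int\tilde g\tilde W}{(\int\tilde g^2\int\tilde W^2)^{1/2}}.$$

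In the next proposition, $p$ and $w_k$ are computed from (1) with $(r,\theta)=(R_\infty^2,\theta_0)$. Put

$$G=\lim_{k\to\infty}4^{-k}\log^+w_k,\qquad \kappa^*(\phi)=\inf_{\substack{w\ge1\\(1-\phi)w>1}}\frac{\{1+2(1-\phi)w(w-1)\}^2}{(1-\phi)w-1}.$$

The limit $G$ is the Green's function of the polynomial $F$, evaluated at $1$. This is a standard device of polynomial dynamics (Milnor, 2006). We prove the properties of it that we need.

*Proposition 3.* Suppose $x_t$ is generated by Case 2. Consider the two-sided test that compares $\tau_k$ with the normal critical value of level $\alpha_0\in(0,1)$.

(i) For every fixed $k\ge1$,

$$\hat\rho_k\Rightarrow1-\frac1{w_k}<1,\qquad\frac{\tau_k}{\sqrt T}\Rightarrow\frac{R_\infty}{\sqrt{p(w_k)-R_\infty^2}}\ne0\quad\text{a.s.}$$

(ii) Let $k=k_T\ge1$, and suppose $4^k/\log T\to\lambda\in[0,\infty]$ along a sequence of sample sizes. Along that sequence, the rejection probability converges to

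$$\alpha_0+(1-\alpha_0)\Pr\left(G\le\frac1{2\lambda}\right),\tag{3}$$

with the conventions $1/0=\infty$ and $1/\infty=0$.

(iii) If $\kappa<\kappa^*(\phi)$, there is a constant $K$ such that $k\ge\log_4\log T+K$ gives asymptotic size $\alpha_0$. If $\kappa>\kappa^*(\phi)$, then $\Pr(G=0)>0$, and the asymptotic size exceeds $\alpha_0$ however fast $k_T$ grows.

*Proof.* See Appendix A.

By (3), the size tends to one whenever $k-\log_4\log T\to-\infty$, so the count in (iii) is sharp. Part (i) shows that the recommendation of WYZ for their Case 3B does not extend to level shifts. Their simulations of that case vary only the slope breaks.

*Case 3 (several regressors)*

With several regressors, permanent failure can be nearly certain. Let $\mathcal W_k$ be the usual Wald statistic at step $k$ for the joint exclusion of $x_{1t},\dots,x_{nt}$.

*Proposition 4.* For every $\epsilon>0$, there are a fixed $n$ and step functions $g_1,\dots,g_n$ such that, in Case 3,

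$$\liminf_{T\to\infty}\Pr\left(\hat\rho_k\le\tfrac15\ \text{ and }\ \mathcal W_k\ge T\ \text{ for all }k\ge0\right)\ge1-\epsilon.$$

*Proof.* See Appendix A.

*Remark 1.* The failures in Propositions 2 and 3 are due to the starting value. Suppose Assumption 1 holds and the iteration starts from $\hat\rho_0=1+O_p(1/T)$, for example from the AR(1) coefficient of the detrended $y_t$. Then (A7) and Lemma 2 below, with $a=0$, give $\tau_k=Z+o_p(1)$ uniformly in $k$. This recovers the equivalence with differencing that Choi et al. (2008) obtain for I(1) regressors.

## IV. An example

Let $x_t$ be white noise of unit variance, plus one shift of size $\mu$ in the middle of the sample. Then $\phi=0$ and $\kappa=\mu^2/16$.

Take $\mu=4$, so that $\theta_0=1/2$, and consider a realization with $R_\infty=1/2$. The recursion gives $w_1=6$ and $w_2=7566$. Two-step FGLS therefore estimates the unit root as $5/6$, and its *t*-statistic grows like $0.090\sqrt T$. After one more iteration, the statistic still diverges, but only like $6.6\times10^{-5}\sqrt T$. These are values of the limit formulas, not simulation results. They suggest that a few extra iterations can help greatly, even though no fixed number is enough.

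Here $\kappa^*(0)\approx10.52$, so permanent failure has positive probability once $\mu$ exceeds about 13. For instance, at $\kappa=11$ we have $\theta_0=1/12$, and $r=11/12$ gives

$$F(5/4)=873/704<5/4.\tag{4}$$

For $r$ near this value, $w_k$ never exceeds $5/4$. We do not claim that this event is likely with a single regressor.

## V. Conclusion

A correct error model and an independent regressor do not ensure that FGLS removes a spurious regression. When the procedure starts from OLS, the outcome is governed by the spurious correlation and the roughness of the regressor. Two steps are too few for I($d$) regressors with $1/3<d<5/6$. With level shifts, the number of steps must grow with the sample, and for large shifts even that is insufficient.

Our results concern the Cochrane–Orcutt iteration with a random walk as the dependent variable. They do not cover slope breaks in the regressor, which violate Assumption 1(b), or global minimization of the Cochrane–Orcutt criterion.

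## Appendix A: Proofs

**Preliminaries.** Adding a linear trend to either series, or multiplying it by a positive number, changes neither $\hat\rho_k$ nor $\tau_k$. We therefore take $x=\tilde x$ and $y=\tilde y$, scaled so that $X=x_-$ and $Y=y_-$ have unit norm. Put

$$v=M\Delta x,\qquad e=M\Delta y,\qquad\zeta=\langle v,e\rangle=Z\sqrt{2\theta\nu/T}.$$

For a detrended series $z$, write $[z]=|z_0|+|z_T|$. We have $\sum\Delta z_t=z_T-z_0$ and $\sum t\Delta z_t=Tz_T$, so $\|P\Delta z\|=O([z]/\sqrt T)$. Summation by parts then gives, for detrended $z$ and $z^*$,

$$\langle M\Delta z,z^*_-\rangle+\langle z_-,M\Delta z^*\rangle=-\langle M\Delta z,M\Delta z^*\rangle+O([z][z^*]).\tag{A1}$$

Donsker's theorem gives $\nu\asymp_p1/T$ and $[y]=O_p(T^{-1/2})$. Conditionally on $x$, Assumption 1(c) and the Lindeberg theorem give $Z\Rightarrow N(0,1)$. Also $R\ne0$ almost surely, because its numerator is a nontrivial linear combination of the $\varepsilon_t$.

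We next bound $r$ from above. By (A1),

$$\|v+2X\|^2=4-2\theta+o_p(1),\qquad\langle v+2X,Y\rangle=2R+o_p(1).$$

Hence $r=(1-\theta/2)\cos^2(v+2X,Y)+o_p(1)$. Let $q_2,q_3$ be the orthonormal discrete polynomials of degrees two and three. Some unit combination $q$ of them, depending only on $x$, is orthogonal to $v+2X$. Therefore $1-\cos^2(v+2X,Y)\ge\langle q,Y\rangle^2$.

Before normalization, $T^{-1}(\langle q_2,Y\rangle,\langle q_3,Y\rangle)$ has a nonsingular normal limit and is independent of $x$, while $\|Y\|=O_p(T)$. By compactness of the unit circle, $\langle q,Y\rangle^2$ is bounded away from zero in probability.

Consequently, outside an event of arbitrarily small probability, there are a constant $C$ and a sequence $L_T\to\infty$ such that, for large $T$,

$$\begin{gathered}[x]+[y]\le CT^{-1/2},\qquad C^{-1}\le T\nu\le C,\qquad|Z|\le C,\\ L_T/T^2\le\theta\le\bar\theta,\qquad0<r\le(1-C^{-1})(1-\theta/2).\end{gathered}\tag{A2}$$

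We argue deterministically under (A2). The symbols $O$, $o$ and $\asymp$ are uniform over such data, and $c,C$ denote positive constants that may change from line to line.

Write $\delta=1-\rho$ and

$$D_0(\delta)=\delta^2+2\theta(1-\delta)=(1-\tfrac\theta2)\delta^2+\tfrac\theta2(\delta-2)^2\asymp\delta^2+\theta.\tag{A3}$$

By (A1), uniformly in $\delta\in\mathbb R$,

$$\begin{aligned}D&:=\|v+\delta X\|^2=D_0(\delta)+O(|\delta|/T),\\N&:=\langle v+\delta X,e+\delta Y\rangle=R\delta^2+\zeta(1-\delta)+O(|\delta|/T),\\H&:=\|e+\delta Y\|^2=\delta^2+\nu(1-\delta)+O(|\delta|/T).\end{aligned}\tag{A4}$$

The quasi-differenced regression has slope $b=N/D$ and *t*-statistic $\tau(\delta)=\sqrt{T-3}\,N/\sqrt{DH-N^2}$. Let $\delta^+$ be the next value of $1-\hat\rho$. Define

$$Q(b)=1-2Rb+b^2,\quad\psi(b)=\frac{\theta b^2}{Q(b)},\quad b_0(\delta)=\frac{R\delta^2}{D_0(\delta)},\quad\Phi=\psi\circ b_0.$$

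Since $D_0(\delta)=\delta^2p(1/\delta)$, we have $\Phi(\delta)=1/F(1/\delta)$ for $\delta\ne0$.

*Lemma 1.* Uniformly in $\delta\in\mathbb R$, $\delta^+=\Phi(\delta)+O(1/T)$. Moreover,

$$0\le\Phi\le\frac\theta{1-r},\qquad\Phi(\delta)\asymp\frac{r\theta\delta^4}{(\delta^2+\theta)^2},\qquad|\Phi'(\delta)|\le C|\delta|(2+|\delta|).\tag{A5}$$

*Proof.* Put $s^2=\delta^2+\theta$. We have $Q(b)\ge(1-r)\max(1,b^2)$, and $b_0$ is bounded. This proves the first two claims in (A5). The third follows from

$$\psi'(b)=\frac{2\theta b(1-Rb)}{Q(b)^2},\qquad b_0'(\delta)=\frac{2R\theta\delta(2-\delta)}{D_0(\delta)^2},\qquad\theta^2\delta^2\le s^6.$$

Since $|\zeta|\le C\sqrt\theta/T$, (A4) gives $N=R\delta^2+O(s/T)$ and $D=D_0+O(s/T)$. As $Ts\to\infty$, it follows that $b=b_0+O(1/(Ts))$. Thus $b$ is bounded and $\psi(b)=\Phi(\delta)+O(1/T)$.

Let $z=y-bx$, so that $[z]=O(T^{-1/2})$. By (A1),

$$\delta^*:=-\frac{\langle M\Delta z,z_-\rangle}{\|z_-\|^2}=\frac{2\theta b^2-2b\zeta+\nu+O(1/T)}{2Q(b)}=\Phi(\delta)+O(1/T).$$

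It remains to account for the fitted trend. The case $\delta=0$ holds by convention, so let $\delta\neq0$. The residual is $\hat u=z-\ell$, where $\ell$ is linear in $t$. The normal equations say that $P\Delta\hat u=-\delta P\hat u_-$, that is, $P\Delta z=\Delta\ell+\delta\ell_-$. Therefore

$$\delta^+=-\frac{\langle\Delta\hat u,\hat u_-\rangle}{\|\hat u_-\|^2}=(1-\omega)\delta^*+\omega\delta,\qquad\omega=\frac{\|\ell_-\|^2}{Q(b)+\|\ell_-\|^2}.\tag{A6}$$

Every linear sequence satisfies $\|\Delta\ell\|\le4\|\ell_-\|/T$. If $|\delta|\ge8/T$, then $\|\ell_-\|\le2\|P\Delta z\|/|\delta|\le C/(T|\delta|)$. Hence $\omega\le\min\{1,C/(T\delta)^2\}$ for every $\delta\neq0$. Also $\Phi(\delta)\le C|\delta|$ by (A5). It follows that

$$|\delta^+-\delta^*|\le C\omega(|\delta|+1/T)\le C/T.\qquad\square$$

Write $\delta_k=1-\hat\rho_k$ and $a_k=1/w_k$, so that $a_{k+1}=\Phi(a_k)$. Lemma 1 gives $\delta_k=a_k+O(1/T)$ for each fixed $k$.

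There is also a constant $c_0>0$ such that $|\Phi'|\le1/2$ on $[-2c_0,2c_0]$. As $\Phi(0)=0$, for any fixed $j$,

$$a_j\le c_0\quad\Longrightarrow\quad\sup_{k\ge j}|\delta_k-a_k|=O(1/T).\tag{A7}$$

*Lemma 2.* Uniformly over $0\le a\le C\theta$ and $|\delta-a|\le C/T$,

$$\tau(\delta)=\frac{\sqrt\nu\,Z+(1+o(1))\sqrt T\,Ra^2\big/\sqrt{D_0(a)-ra^2}}{\sqrt{\nu+a^2}}+o(1),$$

and $D_0(a)-ra^2\asymp\theta$.

*Proof.* We have $D_0(a)\asymp\theta$, and $ra^2/D_0(a)\le1-C^{-1}$ by (A2) and (A3). This proves the last claim. By (A4),

$$D=D_0(a)(1+o(1)),\qquad H=(a^2+\nu)(1+o(1)),\qquad N=Ra^2+\zeta+O(a/T+T^{-2}).$$

The remainder in $N$ is negligible, because

$$\frac{\sqrt T(a/T+T^{-2})}{\sqrt{\theta(a^2+\nu)}}\le\frac{C\sqrt a}{\sqrt{1+Ta^2}}+\frac C{T\sqrt\theta}\to0.$$

Next, $\zeta^2/(DH)=O(1/T)$ and $a^2\nu/\{\theta(a^2+\nu)\}\le C\sqrt\nu$. Hence $N^2/(DH)=ra^2/D_0(a)+o(1)$, and

$$DH-N^2=(1+o(1))(D_0(a)-ra^2)(a^2+\nu).$$

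Finally, $\sqrt T\zeta=Z\sqrt{2\theta\nu}$ and $\{2\theta/(D_0(a)-ra^2)\}^{1/2}=1+O(a)$. The $O(a)$ term contributes at most $Ca\sqrt{\nu/(a^2+\nu)}\le C\sqrt\nu$ to $\tau(\delta)$. $\square$

**Proof of Proposition 1:** For $k\ge1$, (A5) gives $a_k\le C\theta$. Lemma 2 with $a=a_k$ yields (2). By (A5) again,

$$a_1\asymp\theta r,\qquad a_{k+1}\asymp ra_k^4/\theta\quad(k\ge1),\tag{A8}$$

with constants that do not depend on $k$. Since $m_{k+1}=4m_k-1$, induction gives $a_k\asymp\theta^{(m+1)/4}|R|^{m-1}$ for fixed $k$. The spurious term in Lemma 2 has exact order

$$\frac{|R|}{\sqrt\theta}\min\{Ta_k^2,\sqrt Ta_k\},\tag{A9}$$

which is of order $B_k$. The other terms are bounded. $\square$

**Proof of Proposition 2:** (i) Put $h=|d-1/2|$ and apply Lemma B1.

If $d<1/2$, then $\theta\asymp_p1$ and $|R|\asymp_pT^{-h}$. Hence

$$\nu w_k^2\asymp_pT^{2(m-1)h-1},\qquad B_k\asymp_p\min\{T^{1-(2m-1)h},T^{1/2-mh}\}.$$

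Thus $B_k$ diverges for $h<1/(2m)$, is bounded for $h=1/(2m)$, and vanishes for larger $h$. The weight on $Z$ in (2) tends to zero if $h<1/(2m-2)$, and to one if $h>1/(2m-2)$.

If $d>1/2$, then $\theta\asymp_pT^{-2h}$ and $|R|\asymp_p1$. Hence

$$\nu w_k^2\asymp_pT^{(m+1)h-1},\qquad B_k\asymp_p\min\{T^{1-mh},T^{(1-(m-1)h)/2}\}.$$

Thus $B_k$ diverges for $h<1/m$ and is bounded for $h=1/m$. For $h>1/m$, it vanishes and the weight on $Z$ tends to one.

The case $d=1/2$ follows from (ii).

(ii) Now $\theta\asymp_pr\asymp_p1/\log T$, and we add the corresponding two-sided bounds to (A2). By (A8), uniformly in $k\ge1$,

$$\log a_k=-4^{k-1}\{2\log\log T+O(1)\}.$$

Since $a_1\to0$, (A7) makes Lemma 2 applicable uniformly in $k$. Under the first condition, $\sqrt Ta_k\to\infty$, so (A9) diverges. Under the second, $\sqrt Ta_k\to0$, so $\tau_k=Z+o(1)$. $\square$

*Lemma 3.* Let $0<\theta<2$ and $0<r<1-\theta/2$, and put

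$$r^*(\theta)=\min_{w\ge1}\frac{p(w)^2}{2p(w)-1+\theta w}.$$

The limit $G(r,\theta)=\lim4^{-k}\log^+w_k$ exists and is continuous. Locally uniformly in $(r,\theta)$, and uniformly in $k$,

$$\log w_k=4^kG+O(1).$$

Moreover, $G=0$ if and only if $r\ge r^*(\theta)$, and $G$ is strictly decreasing in $r$ for $r<r^*(\theta)$.

*Proof.* We have $\theta F=(p-r)^2/r+1-r$ and $p\ge1-\theta/2>r$. So $F$ is bounded away from zero and is an increasing function of $p$. In particular,

$$F(w)\le F(\bar w)\qquad\text{whenever }0<w\le\bar w\text{ and }\bar w\ge1.\tag{A10}$$

As $F$ is a positive quartic, $\log^+F(w)-4\log^+w$ is bounded on $w>0$, locally uniformly in the parameters. Telescoping gives the existence and continuity of $G$, and the stated expansion. In particular, $G=0$ exactly when the orbit $(w_k)$ is bounded.

The inequality $r\ge r^*$ holds exactly when $F(\bar w)\le\bar w$ for some $\bar w\ge1$. In that case (A10) confines the orbit to $(0,\bar w]$. Otherwise $F(w)>w$ on $[1,\infty)$, and the orbit increases to infinity.

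Finally, let $\check r<r<r^*$, and let $\check w_k$ be the orbit for $\check r$. Since $F$ decreases in $r$ and increases in $w\ge1$, we have $l_k:=\log(\check w_k/w_k)>0$ for $k\ge1$. For large $w$, $wF'(w)/F(w)\ge4-C/w$. Hence $l_{k+1}\ge(4-C/w_k)l_k$ for large $k$. As $\sum1/w_k<\infty$, it follows that $\lim4^{-k}l_k>0$. $\square$

**Proof of Proposition 3:** Part (i) follows from Proposition 1 and Lemma B2, since $\nu w_k^2\to_p0$.

(ii) Take any sequence of data sets satisfying (A2), along which $\theta\to\theta_0$ and $r\to r_0\in(0,1-\theta_0/2)$.

Suppose first that $r_0>r^*(\theta_0)$. There is $\bar w\ge1$ such that $F(\bar w)\le\bar w-c$ for all large $T$. By (A10) and Lemma 1, the update maps $[1/\bar w,\infty)$ into itself. Since $\delta_0=1$, we get $1/\bar w\le\delta_k\le C$ for all $k$. Lemma 2 with $a=\delta_k$ gives $\inf_{k\ge1}|\tau_k|\ge c\sqrt T$.

Suppose next that $r_0<r^*(\theta_0)$, so that $G_0=G(r_0,\theta_0)>0$. For some fixed $j$, we have $a_j\le c_0$ for all large $T$. By (A7), Lemma 2 applies uniformly in $k\ge1$. Lemma 3 gives $\log w_k/\log T\to\lambda G_0$. By (A9), $|\tau_k|\to\infty$ if $\lambda G_0<1/2$, and $\tau_k=Z+o(1)$ if $\lambda G_0>1/2$.

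The sequence was arbitrary. These conclusions therefore hold uniformly for $r$ in compact subsets of $(0,1-\theta_0/2)$ that avoid $r^*(\theta_0)$ and any root of $G=1/(2\lambda)$ below it. By Lemma 3, there is at most one such root. By Lemma B2, $R_\infty^2$ has no atoms and is independent of the limit of $Z$. This proves (3).

(iii) Evaluate $F$ at $r=\kappa/(1+\kappa)$ and $\theta=\theta_0$. With $J=2(1-\phi)w(w-1)$, we have $p=1+J/(1+\kappa)$, and

$$(1-\phi)\{F(w)-w\}=\frac{(1+J)^2}{\kappa}+1-(1-\phi)w.$$

Hence $\kappa>\kappa^*$ implies $\kappa/(1+\kappa)>r^*(\theta_0)$, and $\kappa<\kappa^*$ implies the reverse strict inequality. The support of $R_\infty^2$ is $[0,\kappa/(1+\kappa)]$. In the first case, therefore, $\Pr(G=0)>0$. In the second, $G$ is bounded below by a positive constant, so (3) equals $\alpha_0$ for all sufficiently large $\lambda$. Both claims follow by passing to subsequences on which $4^k/\log T$ converges in $[0,\infty]$. $\square$

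**Proof of Proposition 4:** Apply Gram–Schmidt to the detrended indicators of the intervals $(i/2^j,1]$, $0<i<2^j$. This yields step functions $g_1,g_2,\dots$ such that the $\tilde g_j/\sqrt{11}$ form an orthonormal basis of $\{1,s\}^\perp$ in $L^2[0,1]$.

Fix $n$ and normalize each regressor as before. Let $X$ and $V$ be the matrices with columns $X_j$ and $v_j$. Put $R=X'Y$, $r=\|R\|^2$ and $\theta=1/12$. The law of large numbers and (A1) give

$$X'X\to_pI,\quad V'V\to_p2\theta I,\quad X'V+V'X\to_p-2\theta I,\quad V'Y\to_p0,\quad\|e\|\to_p0.$$

As in Lemma B2,

$$r\Rightarrow\frac{11}{12}\cdot\frac{\sum_{j\le n}(\int\tilde g_j\tilde W)^2/11}{\int\tilde W^2}.$$

This limit is at most $11/12$, and it increases to $11/12$ almost surely as $n\to\infty$.

Uniformly in $\delta\in[4/5,2]$, the slope vector is $b=R/p(1/\delta)+o_p(1)$, and the partial coefficient of determination is $r/p(1/\delta)+o_p(1)$. Identity (A6) still holds, with $\omega=O_p(T^{-2})$ and

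$$\delta^*=\frac{\theta\|b\|^2}{1-2R'b+\|b\|^2}+o_p(1).$$

Hence $\delta^+=1/F(1/\delta)+o_p(1)$ uniformly on this interval.

By (4), we can choose $r_1\in(0.9,11/12)$ such that $F(5/4)<5/4$ at $r=r_1$. Choose $n$ so that $r>r_1$ with limiting probability at least $1-\epsilon$. On this event, (A10) and the bound $1/F\le\theta/(1-r)$ show that the update maps $[4/5,2]$ into $[4/5+c+o_p(1),\,1+o_p(1)]$.

Thus, apart from an event of vanishing probability, every $\delta_k$ stays in $[4/5,2]$. The partial coefficient of determination then exceeds $0.9/p(5/4)+o_p(1)$, and so exceeds $0.8$, at every step. This gives $\mathcal W_k\ge4(T-n-2)\ge T$. $\square$

## Appendix B: Supplementary results

The series in this appendix are not normalized. We write $X=Mx_-$ and $v=M\Delta x$.

*Lemma B1.* In Case 1, Assumption 1 holds. Let $s_T^2$ equal $1$, $\log T$ or $T^{2d-1}$ according as $d<1/2$, $d=1/2$ or $d>1/2$. Then $\theta\asymp_ps_T^{-2}$ and $|R|\asymp_pT^{d-1/2}/s_T$.

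*Proof.* Let $f_t=\sum_{j\le t}\pi_j\eta_{t-j}$, and write $f_-=\Pi\eta$ with $\Pi$ lower triangular. Since $\pi_j\asymp(j+1)^{d-1}$,

$$\|\Pi\|_{op}\le CT^d,\qquad\|\Pi\|_F^2\asymp Ts_T^2,\qquad\|Pf_-\|=O_p(T^d).$$

The last tenth of the entries of $q_2$ exceed $cT^{-1/2}$, and all $\pi_j$ are positive. Hence $\|\Pi'q_2\|\asymp T^d$, while each entry of $\Pi'q_2$ is $O(T^{d-1/2})$. The Lindeberg theorem gives

$$|\langle q_2,X\rangle|\asymp_pT^d.\tag{B1}$$

*Levels.* For $d>1/2$, (B1) and $E\|X\|^2\le\|\Pi\|_F^2$ give $\|X\|^2\asymp_pTs_T^2$. For $d\le1/2$,

$$\operatorname{var}\|f_-\|^2\le C\|\Pi\|_{op}^2\|\Pi\|_F^2=o(\|\Pi\|_F^4),$$

and $\|Pf_-\|^2=o_p(\|\Pi\|_F^2)$. So $\|X\|^2=\|\Pi\|_F^2(1+o_p(1))$. In all cases, $f_0$, $f_T$ and the end values of the fitted line are $O_p(s_T)$. This proves Assumption 1(a).

*Differences.* With $\pi_{-1}=0$, the coefficients $\pi_j-\pi_{j-1}$ are square summable because $d<3/2$. Thus $\Delta f_t$ differs from a stationary ergodic sequence by a term that vanishes in $L^2$, and it has bounded fourth moments. Also $\|P\Delta f\|=O_p(s_T/\sqrt T)=o_p(\sqrt T)$. Therefore

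$$\|v\|^2/T\to_p\sum_j(\pi_j-\pi_{j-1})^2>0,\qquad\max_t|v_t|=o_p(\sqrt T).$$

This gives (c), $\theta\asymp_ps_T^{-2}$ and $T^2\theta\to_p\infty$. For $d<1/2$, $\theta\to_p1-\sum\pi_j\pi_{j-1}/\sum\pi_j^2<1$. For $d\ge1/2$, $\theta\to_p0$. So (b) holds.

*Cross product.* We have $\langle X,y_-\rangle=\sum_{i=1}^{T-1}A_i\varepsilon_i$, where $A_i=\sum_{t>i}X_t$. The summation matrix has Frobenius norm at most $T$, so $E\|A\|^2\le CT^{2+2d}$. Summation by parts gives

$$|\langle q_2,X\rangle|=\Big|\sum_i(q_{2,i+1}-q_{2,i})A_i\Big|\le C\|A\|/T.$$

By (B1), $\|A\|\asymp_pT^{1+d}$. Moreover, $\max_i|A_i|\le\sqrt T\|X\|=o_p(T^{1+d})$. The Lindeberg theorem, applied conditionally on $x$, yields $|\langle X,y_-\rangle|\asymp_pT^{1+d}$. Dividing by $\|X\|\|My_-\|\asymp_pT^{3/2}s_T$ completes the proof. $\square$

*Lemma B2.* In Case 2, Assumption 1 holds, $\theta\to_p\theta_0$, and $(R,Z)\Rightarrow(R_\infty,Z_\infty)$, where $Z_\infty$ is standard normal and independent of $W$. The law of $R_\infty^2$ has no atoms, and its support is $[0,\kappa/(1+\kappa)]\subset[0,1-\theta_0/2)$.

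*Proof.* The ergodic theorem gives

$$\|X\|^2/T\to_p(1+\kappa)\operatorname{var}(u_t),\qquad\|v\|^2/T\to_p2(1-\phi)\operatorname{var}(u_t).$$

The end values of $\tilde x$ are $O_p(1)$, and $\max_t|v_t|=o_p(\sqrt T)$. This proves Assumption 1 and $\theta\to_p\theta_0$.

Since $u_t$ is independent of $y$ and has a bounded spectral density, $\langle u_-,My_-\rangle=O_p(T)=o_p(T^{3/2})$. Donsker's theorem then gives $R\Rightarrow R_\infty$.

For each fixed $s$, $\sum_{t\le sT}v_t=O_p(1)$. Hence the conditional covariance of $\langle v,\varepsilon\rangle/\|v\|$ and $T^{-1/2}\sum_{t\le sT}\varepsilon_t$, given $x$, tends to zero. The multivariate Lindeberg theorem and tightness of the partial sums give joint convergence and independence.

The support is as stated because Wiener measure has full support in $L^2[0,1]$, and the inclusion follows from $\phi>-1$. There is no atom at zero, since $\int\tilde g\tilde W$ is a nondegenerate normal variable.

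For the other points, take a nonzero polynomial $h$ orthogonal to $1$, $s$ and $\tilde g$. Write $\tilde W=\xi h+W^\circ$, where $\xi=\int h'\,dW/\int(h')^2$ is normal and independent of $W^\circ$. Given $W^\circ$ and $c>0$, the equation $(\int\tilde g\tilde W)^2=c\int\tilde W^2$ is a nontrivial quadratic in $\xi$. It therefore holds with probability zero. $\square$
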